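# Spurious Permitted Sets and the Storage of Random Patterns in Symmetric Threshold-Linear Networks

Claude

*Autonomous unpublished manuscript*

A symmetric threshold-linear network holds memories as permitted sets, the groups of neurons that can fire together at a stable steady state. We ask how many random patterns $n$ neurons can hold, without hidden units and with any symmetric weights, before an unwanted set must be permitted too.

For independent random patterns of mean size $s=n^{\alpha}$, $0<\alpha<1$, the threshold is $n^2/s^3+n/s$. Well below it, the patterns can be stored without spurious sets after a vanishing fraction of their entries is dropped. Well above it, at every polynomial load, a network that permits even a fixed fraction of each pattern has a spurious permitted set. Dense random patterns cannot be stored exactly at any load between an absolute constant and a polynomial in $n$.

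The limit disappears up to linear loads if inputs are excitatory. For between $2(n/s)\log n$ and $cn$ random patterns, sparse or dense, we construct a convergent symmetric network in which every stable response to a nonzero, nonnegative input activates exactly one complete pattern. All of these statements hold with probability tending to one.

## 1 Introduction

Hahnloser, Seung, and Slotine (2003) proposed that the memories of a symmetric threshold-linear network are its permitted sets. They proved that subsets of permitted sets are permitted, and they made two suggestions that go beyond their theorems. The first is that a code with neurons for both the presence and the absence of features should let a network store almost any collection of objects. The second, drawn from a ring of ten neurons, is that unintended permitted sets may be harmless because negative inputs are needed to reach them.

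Later work studied storage through specific learning rules. Xie, Hahnloser, and Seung (2002) removed the inhibition between neurons that share a pattern and analyzed the capacity of this rule for random groups. Curto, Degeratu, and Itskov (2013) allowed graded weights and connected permitted sets with distance geometry. They posed the problem of encoding a given family with as few spurious sets as possible, and expected, without having an example, that some simplicial complexes cannot be encoded exactly. Curto and Morrison (2016) studied pattern completion for a fixed input, and He and Li (2026) obtained retrieval guarantees with an external encoder and decoder. These works do not give a capacity in the sense of Gardner (1988), optimized over all weight matrices.

Our first theorem locates this capacity for sparse random patterns, when a vanishing fraction of pattern entries may be lost. Its main part is the impossibility statement, which holds up to polynomial loads and assumes nothing about the signs, sizes, or precision of the weights. A corollary is that only a bounded number of dense random patterns can be stored exactly, again among polynomial loads. The first suggestion above therefore fails for random objects.

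Our second theorem shows that the second suggestion is correct for suitably designed networks. Once there are enough random patterns to cover all neurons, and up to a linear number, the weights can be chosen so that nonzero excitatory inputs reach only the patterns themselves.

## 2 Networks and Random Patterns

We consider the dynamics

$$\dot x+x=[b+Wx]^+,\qquad x\in\mathbb R^n_{\ge0},\tag{2.1}$$

with $W$ symmetric, and write $A=I-W$. The active set of a state is its support. A set is *permitted* if it is the active set of a stable steady state for some input $b$. It is a *parent* if no larger set containing it is permitted.

We use two facts from Hahnloser et al. (2003). First, $\sigma$ is permitted if and only if the principal submatrix $A_\sigma$ is positive semidefinite. Second, if $A$ is *copositive*, meaning $x^TAx>0$ for nonzero $x\ge0$, then the network converges for every input, with Lyapunov function $\frac12x^TAx-b^Tx$.

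**Definition 1.** *Given patterns $\sigma_1,\dots,\sigma_m\subseteq\{1,\dots,n\}$, a permitted set is spurious if it has at least two neurons and lies in no pattern. A network stores the patterns if they are all permitted and no permitted set is spurious.*

**Definition 2.** *Random patterns contain each neuron independently with probability $p$. Put $s=np$ and $d=mp$. The patterns are sparse if $s=n^{\alpha+o(1)}$ for a fixed $\alpha\in(0,1)$, and dense if $p\in(0,1)$ is fixed. An incidence is a pair $(i,\mu)$ with $i\in\sigma_\mu$.*

Limits are taken as $n\to\infty$, and "whp" means with probability tending to one.

Following Curto et al. (2013), we treat permitted sets geometrically. The permitted sets do not change if we add a sufficiently small positive multiple of $I$ to $A$, or rescale its rows and columns by the same positive factors. We may thus assume that permitted submatrices are positive definite with unit diagonal. Each is then the Gram matrix of unit vectors, whose spherical distances are

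$$\theta_{ij}=\arccos A_{ij}.$$

The number $\theta_{ij}$ is the same in every permitted set containing $i$ and $j$. By the existence criterion for spherical triangles, *three pairwise permitted neurons form a permitted set if and only if their distances satisfy the triangle inequalities and sum to at most $2\pi$.*

## 3 The Capacity of Permitted Sets

**Theorem 1.** *Let $\sigma_1,\dots,\sigma_m$ be sparse random patterns, and put*

$$m_*=\frac{n^2}{s^3}+\frac ns .$$

1. *If $m/m_*\to0$, then whp there are sets $\tau_\mu\subseteq\sigma_\mu$ with $\sum_\mu|\sigma_\mu\setminus\tau_\mu|=o(ms)$ that are stored by a symmetric inhibitory network with copositive $A$.*
2. *Fix $\gamma,\kappa>0$. If $m/m_*\to\infty$ and $m\le n^\kappa$, then whp the following holds. Every symmetric network that permits sets $\tau_\mu\subseteq\sigma_\mu$ with $\sum_\mu|\tau_\mu|\ge\gamma ms$ also permits a set of at least three neurons contained in no $\sigma_\mu$. If $mp^3\to0$, there is such a set with exactly three neurons.*

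**Proof of statement 1.** Delete an incidence $(i,\mu)$ whenever another pattern contains both $i$ and a second neuron of $\sigma_\mu$. A given incidence is deleted with probability at most $\min(mnp^3,mp)\le2m/m_*$. Hence whp only $o(ms)$ are deleted. The remaining sets $\tau_\mu$ pairwise share at most one neuron.

Set $A_{ii}=1$. For $i\ne j$, set $A_{ij}=\cos 3^{-\mu}$ if $i,j\in\tau_\mu$, and $A_{ij}=2$ if there is no such $\mu$. All entries are positive, so the network is inhibitory and $A$ is copositive. Each $A_{\tau_\mu}$ is positive definite.

A pair with entry $2$ is forbidden. A set of two or more neurons that has no such pair, and lies in no $\tau_\mu$, contains a triple whose three pairs belong to three different patterns. Its distances are distinct powers of $3$ and violate a triangle inequality. ∎

This construction gives every pattern its own length scale. To prove statement 2, we must exclude all other uses of widely separated scales. We first collect the properties of random patterns that are needed.

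**Definition 3.** *A square consists of two neurons and two patterns that both contain them. A Pasch configuration consists of six distinct neurons $i,i',j,j',k,k'$ and four distinct patterns containing, respectively,*

$$(i,j,k),\quad(i,j',k'),\quad(i',j,k'),\quad(i',j',k).\tag{3.1}$$

*It uses the three pairs in each of these triples. Its opposite triples are*

$$(i',j',k'),\quad(i',j,k),\quad(i,j',k),\quad(i,j,k').\tag{3.2}$$

*It is clean if no opposite triple lies in any pattern.*

The lists (3.1) and (3.2) cover the same twelve pairs. This is the Pasch trade of design theory.

**Lemma 1.** *Suppose that the patterns are sparse, $m/m_*\to\infty$, and $mp^3\to0$. For every $\delta>0$ there are positive constants $K_0$, $c(\gamma,\gamma')$, and $\rho(\gamma)$ with the following property. For any fixed finite list of positive values $\gamma,\gamma'$, these statements hold together with probability at least $1-\delta-o(1)$.*

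1. *Every pattern has at most $2s$ neurons. Any set $N$ of neurons and set $M$ of patterns span at most $p|N||M|+o(ms)$ incidences.*
2. *There are at most $K_0s^2d^2$ squares.*
3. *Let $J=\lceil4/\gamma\rceil$. Suppose that each pattern $\mu$ in a set $M$ has a subset $Y_\mu$ of size at least $\gamma s$. Suppose that each of at least $\gamma'n$ neurons $i$ has $J$ disjoint classes of patterns from $M$ containing it, each class of size at least $\gamma'd$. Then there are at least $cs^2d^2$ squares $(i,j,\mu,\nu)$ with $\mu,\nu$ in different classes of $i$ and $j\in Y_\mu\cap Y_\nu$. The same holds with the roles of neurons and patterns, and of $(n,s)$ and $(m,d)$, exchanged.*
4. *Suppose that at least $\gamma m$ patterns have subsets $X_\mu,Y_\mu,Z_\mu$, each of size at least $\gamma s$. Mark at most $\rho ms^2$ pairs within patterns. Then some clean Pasch configuration uses no marked pair and has each triple of (3.1) in $X_\mu\times Y_\mu\times Z_\mu$ for its pattern $\mu$.*

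The proof is in the appendix.

For the next three lemmas, assume that the conclusions of lemma 1 hold, that $n$ is large, and that the sets $\tau_\mu\subseteq\sigma_\mu$ are permitted. Assume also, with a view to contradiction, that

$$\text{every permitted triple lies in a pattern.}\tag{3.3}$$

**Definition 4.** *A $\gamma$-thick family consists of sets $S_\mu\subseteq\tau_\mu$ of size at least $\gamma s$, for at least $\gamma m$ indices $\mu$. A subfamily is obtained by shrinking the sets and discarding indices.*

We say simply *thick* when the parameter is a positive constant depending only on constants chosen earlier. By lemma 1(1), sets $S_\mu\subseteq\tau_\mu$ of total size at least $\gamma ms$ have a $\gamma/4$-thick subfamily. For the same reason, at least $\gamma n/4$ neurons lie in at least $\gamma d/2$ of them.

**Lemma 2.** *Fix $K$. A thick family of sets of diameter at most $t$ has a thick subfamily of sets of diameter at most $t/K$.*

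**Proof.** Let the family $S_\mu$ be $\gamma$-thick. Let $f(u)ms^2$ be the number of $(\mu,i,j)$ with $i,j\in S_\mu$ and $\theta_{ij}\le u$, allowing $i=j$. Let $u(\beta)$ be the least $u$ with $f(u)\ge\beta$. It is positive for fixed $\beta$, since $f(0)\le2/s$. By averaging, there is a $\beta/8$-thick subfamily of balls $C_\mu$ of radius $u(\beta)$, with centers $o_\mu\in S_\mu$.

No three unit vectors have all their mutual distances above $2\pi/3$. Mantel's theorem therefore gives $u(\gamma^3/2)\le\min(t,2\pi/3)$. We show that for each $\beta\le\gamma^3/2$ there is $\beta'\in(0,\beta)$ with $u(\beta')\le0.99u(\beta)$. A bounded number of iterations then proves the lemma.

Put $u=u(\beta)$, $u'=0.99u$, and $w=\min(2u',2\pi/3)$. Call a pair *short* if its distance is at most $u'$, and *long* if its distance exceeds $w$. Fix $i\in C_\mu$. Let $N$ be its set of long partners in $C_\mu$, assumed nonempty, and let $\bar v$ be the mean of their unit vectors $v_j$. If a fraction $\phi$ of the ordered pairs in $N$ is short, then

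$$|\bar v|^2\le\cos u'+\phi(1-\cos u').$$

Put $a=\max(\cos u,0)$. The vector $2av_{o_\mu}-v_i$ has norm at most one, and taking its inner product with $\bar v$ gives $|\bar v|\ge2a^2-\cos w$. There are two cases.

- If $u'\le\pi/3$, then $|\bar v|\ge1+\cos2u-\cos2u'\ge1-0.04u^2$, while $1-\cos u'\ge0.44u^2$. Thus $\phi\ge0.8$.
- If $u'>\pi/3$, then $|\bar v|^2\ge(2a^2+\frac12)^2\ge a+\frac18\ge\cos u'+0.1$. Thus $\phi\ge1/15$.

So $|N|^2$ is at most $15$ times the number of short ordered pairs in $S_\mu$.

Suppose that $f(u')<\beta'$. By the Cauchy–Schwarz inequality, the balls contain at most $2\sqrt{15\beta'}\,ms^2$ long pairs. Mark their short and long pairs. For small $\beta'$, lemma 1(4) gives a clean Pasch configuration with all twelve distances in $(u',w]$. Its opposite triples are permitted, contrary to (3.3). Hence $f(u')\ge\beta'$. ∎

**Lemma 3.** *Fix $K$. Every thick family $S_\mu$ has thick subfamilies $B_\mu$ and $X_\mu$, on a common index set, such that for some $t>0$ independent of $\mu$,*

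$$\operatorname{diam}B_\mu\le t,\qquad\operatorname{dist}(B_\mu,X_\mu)\ge Kt .$$

**Proof.** Let $C_\mu\subseteq S_\mu$ be a ball of least radius $r_\mu$ that is centered in $S_\mu$ and contains at least half of it. It is enough to find a thick subfamily $B_\mu$ of diameter at most $t$ with $r_\mu>(K+1)t$. More than half of $S_\mu$ is then farther than $(K+1)t$ from a chosen point of $B_\mu$, and this part serves as $X_\mu$.

Let the family be $\gamma$-thick and put $L=\lceil8/\gamma\rceil$. Sort its indices by $r_\mu$ and take $2L$ consecutive blocks, each of size $\beta m=\lfloor\gamma m/(2L)\rfloor$. Let $K'$ be a constant to be chosen below. If the radii in some block differ by a factor of at most $K'$, then lemma 2, applied to the balls of that block, gives the required $B_\mu$.

Otherwise, the radii in different odd-numbered blocks differ by factors greater than $K'$. For each odd block, consider the neurons that lie in at least $\beta\gamma d/8$ of its balls. There are at least $\gamma n/4$ of them, by lemma 1(1). By inclusion–exclusion, two of these $L$ sets of neurons have an intersection $U$ of size at least $n/L^2$.

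Call the two blocks lower and upper according to their radii. For some $t_0>0$, the lower balls have diameter at most $t_0$, while $r_\mu>K't_0/2$ in the upper block. The sets $C_\mu\cap U$ of the upper block have a thick subfamily $S'_\mu$, whose thickness does not depend on $K'$.

We claim that there is a constant $R$, independent of $K'$, such that at least half of the sets $S'_\mu$ have a fraction $1/R$ of their points in one ball of radius $Rt_0$. The lemma then follows with $t=2Rt_0$ and $K'=4R(K+1)$.

Suppose that the claim fails. In each set without such a ball, we apply the random hashing of Datar, Immorlica, Indyk, and Mirrokni (2004). Map the unit vectors to the line by taking inner products with a standard Gaussian vector. Cut the line by a uniformly shifted grid of mesh $\sqrt R\,t_0$, and color the cells independently and uniformly with $J=\lceil32/(\beta\gamma)\rceil$ colors.

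A pair at distance at most $t_0$ receives different colors with probability at most $R^{-1/2}$. A pair at distance greater than $Rt_0$ shares a cell with probability at most $2R^{-1/2}$. The fraction of $S'_\mu$ with a given color therefore has mean $1/J$ and variance at most $3R^{-1/2}$. For large $R$, the Chebyshev and Markov inequalities and lemma 1(2) give colorings with two properties:

- In at least half of the colored sets, each color occupies a fraction of at least $1/(2J)$.
- There are $O(R^{-1/2})s^2d^2$ squares $(i,j,\mu,\nu)$ in which $\theta_{ij}\le t_0$ and $i,j$ have different colors in $S'_\mu$.

Apply the exchanged form of lemma 1(3), assigning to each neuron of $U$ the lower balls that contain it. It gives at least $cs^2d^2$ squares in which $i,j$ have different colors in $S'_\mu$ and share a lower ball. Since $c$ does not depend on $R$, this is a contradiction for large $R$. ∎

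**Lemma 4.** *Let $X_\mu$ and $Y_\mu$ be thick families on a common index set, with $\operatorname{diam}Y_\mu\le t$. Choose $o_\mu\in Y_\mu$ and put $h_\mu(i)=\theta_{io_\mu}$. There are numbers $H_i$, independent of $\mu$, and a thick subfamily $X'_\mu\subseteq X_\mu$ such that $|h_\mu(i)-H_i|\le t$ for all $i\in X'_\mu$.*

**Proof.** Let both families be $\gamma$-thick and put $J=\lceil4/\gamma\rceil$. At least $\gamma^2n/4$ neurons $i$ lie in at least $\gamma^2d/2$ of the sets $X_\mu$. For each such neuron, sort these indices by $h_\mu(i)$ and take $2J$ consecutive blocks of size $\lfloor\gamma^2d/(4J)\rfloor$.

Suppose that in each block the values span more than $2t$. Then different odd blocks are separated by more than $2t$. If $\mu$ and $\nu$ lie in different odd blocks, there can be no $j\in Y_\mu\cap Y_\nu$, because $\theta_{ij}$ would be within $t$ of both $h_\mu(i)$ and $h_\nu(i)$.

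By lemma 1(3), this happens for fewer than half of the neurons considered. Each of the others has a block whose values lie in an interval $[H_i-t,H_i+t]$. Keep the incidences in these blocks and pass to a thick subfamily. ∎

**Proof of statement 2 of theorem 1.** Suppose first that $mp^3\to0$, and assume (3.3).

- *Three scales.* By lemma 2, the sets $\tau_\mu$ have a thick subfamily of diameter at most $1$. Apply lemma 3 to it with $K=100$, and again to the resulting sets $B_\mu$. We obtain thick families $X_\mu,Y_\mu,Z_\mu$ on a common index set, and $t,t'>0$, with

$$\operatorname{diam}Y_\mu\le t,\qquad \operatorname{dist}(Y_\mu,Z_\mu)\ge100t,$$
$$\operatorname{diam}(Y_\mu\cup Z_\mu)\le t',\qquad \operatorname{dist}(X_\mu,Y_\mu\cup Z_\mu)\ge100t'.$$

  Choose $o_\mu\in Y_\mu$. Use lemma 4 to shrink first the $X_\mu$ and then the $Z_\mu$, restricting all three families to the surviving indices.

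- *How an opposite triple can be forbidden.* Consider a clean Pasch configuration in these families. Let $(i,j,k)$ now denote any of its opposite triples, and let $\mu$ be the pattern that supplies the pair $i,k$. Write $h=h_\mu(i)$ and $g=h_\mu(k)$, so that $100t\le g\le h\le1$. The other two pairs come from other patterns, but lemma 4 gives

$$|\theta_{ij}-h|\le3t,\qquad|\theta_{jk}-g|\le3t.$$

  The perimeter is at most $3$, and $\theta_{jk}\le t'<\theta_{ij}$. Since the triple is forbidden, either

$$\text{(i)}\ \ \theta_{ik}>\theta_{ij}+\theta_{jk}\qquad\text{or}\qquad\text{(ii)}\ \ \theta_{ij}>\theta_{ik}+\theta_{jk}.$$

  Let $\varphi=\varphi_\mu(i,k)$ be the angle at $o_\mu$ between the directions to $i$ and $k$, on the sphere of $\tau_\mu$. In case (i), $h+g-6t<\theta_{ik}\le h+g$, and the spherical law of cosines gives

$$\sin h\,\sin g\,(1+\cos\varphi)=\cos\theta_{ik}-\cos(h+g)\le12th .$$

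  In case (ii), $h-g\le\theta_{ik}<h-g+6t$, and likewise $\sin h\,\sin g\,(1-\cos\varphi)\le12th$. Now $\sin h\sin g\ge0.7hg\ge70th$. Hence $\varphi>3\pi/4$ in case (i), and $\varphi<\pi/4$ in case (ii).

- *Both cases occur in every clean configuration.* The sum of $\theta_{ij}+\theta_{jk}-\theta_{ik}$ over the triples (3.2) equals its sum over the triples (3.1). The latter is nonnegative, since those triples are permitted. So the opposite triples are not all of type (i). In the same way, they are not all of type (ii). Every clean configuration thus uses a pair with $\varphi>3\pi/4$ and a pair with $\varphi<\pi/4$.

- *The contradiction.* Call $(i,k)\in X_\mu\times Z_\mu$ *aligned* if $\varphi_\mu(i,k)<\pi/4$. There are more than $\rho ms^2$ aligned pairs, for otherwise we could mark them and apply lemma 1(4). A fixed fraction of the patterns therefore have at least $\rho s^2/2$ aligned pairs each. Each such pattern has an aligned pair $(i_0,k_0)$ whose members both have at least $\rho s/8$ aligned partners.

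  Replace $X_\mu$ by the partners of $k_0$, and $Z_\mu$ by the partners of $i_0$. The families remain thick. The triangle inequality for directions at $o_\mu$ now gives $\varphi_\mu<3\pi/4$ on all of $X_\mu\times Z_\mu$. Lemma 1(4) still provides a clean configuration, contradicting the preceding step.

Only finitely many constants were used, all determined by $\gamma$ and $\delta$. Since $\delta$ is arbitrary, the case $mp^3\to0$ is proved.

For the remaining loads, pass to subsequences, so that we may assume $m>p^{-3}/\log n$. Choose $r\ge1$ such that $m'=mp^r$ lies in $(p^{-2}/\log n,\ p^{-3}/\log n]$. The integer $r$ is bounded, so we may take it to be constant. Note that $m'/m_*\to\infty$ and $m'p^3\to0$.

Whp, every set $R$ of $r$ neurons lies in $(1+o(1))m'$ patterns, and all patterns have size at most $2s$. The patterns containing a given $R$ form a random system on the other neurons. By Markov's inequality, whp the case already proved, with parameter $\gamma^{r+1}/4$, applies to all but a vanishing fraction of the sets $R$. By convexity,

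$$\sum_R\ \sum_{\mu:\,R\subseteq\tau_\mu}|\tau_\mu\setminus R|=(r+1)\sum_\mu\binom{|\tau_\mu|}{r+1}\ge(1-o(1))\,\gamma^{r+1}\binom nr m's .$$

Each inner sum is $O(m's)$. So for some $R$ to which the earlier case applies, the inner sum is at least $\gamma^{r+1}m's/2$. The Schur complement of the positive definite block $A_R$ is positive semidefinite on $T$ exactly when $R\cup T$ is permitted. Applying the earlier case to this matrix gives a triple $T$ such that $R\cup T$ is permitted and lies in no pattern. ∎

**Corollary 1.** *There is an absolute constant $m_0$ such that, for fixed $p\in(0,1)$ and $\kappa$, and $m_0\le m\le n^\kappa$, whp no symmetric network stores $m$ dense random patterns.*

**Proof.** By theorem 1, some family of $m_0$ patterns on some number $n_0$ of neurons cannot be stored.

Expose the neurons one at a time, and stop as soon as at most $\sqrt{\log n}$ patterns contain the exposed set $R$, which may be empty. Whp this takes $O(\log n)$ steps. Each step has probability $e^{-\Omega(\sqrt{\log n})}$ of leaving fewer than $m_0$ patterns, so whp at least $m_0$ remain.

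Each profile of membership in the remaining patterns has probability $n^{-o(1)}$. Whp, every profile occurs at $n_0$ or more neurons outside $R$. We can thus select $n_0$ neurons on which $m_0$ of these patterns reproduce the unstorable family and the rest are empty. If $A$ stored the random patterns, the Schur complement of $A_R$, restricted to these neurons, would store that family. ∎

## 4 Excitatory Inputs

The definition of a permitted set allows arbitrary inputs, including strong inhibition of selected neurons. We now require $b\ge0$.

**Theorem 2.** *Let the random patterns be sparse or dense. There is $c>0$, depending only on $\alpha$ or $p$, respectively, such that if $2(n/s)\log n\le m\le cn$, then whp some symmetric network with copositive $A$ has the following properties.*

1. *For every nonzero $b\ge0$ there is a stable steady state, and the active set of every stable steady state equals one of the patterns.*
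2. *Each pattern $\sigma_\mu$ is a parent permitted set. There is an input $\xi^\mu\ge0$ with support $\sigma_\mu$ such that, for all inputs near $\xi^\mu$, the trajectory from $x=0$ converges to a stable steady state with active set $\sigma_\mu$.*

The lower bound on $m$ serves only to put every neuron in some pattern. The theorem follows from a deterministic criterion.

**Lemma 5.** *Let $m\ge2$. Suppose that there are vectors $u^\mu\ge0$, with supports contained in $\sigma_\mu$, such that:*

*(a) The supports cover all neurons, and each contains a neuron that is in no other support.*

*(b) For every $\mu$ and every nonzero $(z_\nu)_{\nu\ne\mu}$, if $\sum_\nu z_\nu u^\nu$ is nonnegative outside $\sigma_\mu$, then $\sum_\nu z_\nu>0$.*

*Then a network as in theorem 2 exists.*

**Proof.** The patterns are fixed throughout, and $K$ is a large parameter. Constants do not depend on $K$.

- *The weights.* Let $U_\mu$ have entries $u^\nu_i$, for $i\notin\sigma_\mu$ and $\nu\ne\mu$. By (b), its columns are independent, and the all-ones vector is interior to the cone generated by its rows. Hence $U_\mu^Ty=\mathbf 1$ for some strictly positive $y$. This solution can be continued under small perturbations of $U_\mu$.

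  Put $\xi^\mu=u^\mu+K^{-2}\mathbf 1_{\sigma_\mu}$. We obtain vectors $y^\mu$ that vanish on $\sigma_\mu$, converge to positive limits elsewhere as $K\to\infty$, and satisfy $\xi^\nu\cdot y^\mu=1-\delta_{\mu\nu}$. Let $\Xi$ and $Y$ have these vectors as columns. By (a), $\Xi$ and its limit have full column rank, so the pseudoinverse $\Xi^\dagger$ is bounded. Since $\Xi^TY$ is symmetric, the matrix

$$B=Y\Xi^\dagger+(Y\Xi^\dagger)^T-(\Xi^\dagger)^T\Xi^TY\Xi^\dagger$$

  is symmetric and bounded, and $B\Xi=Y$. As in the projection rule (Kanter & Sompolinsky, 1987), let $\Pi$ project orthogonally onto the complement of the span of the $\xi^\mu$. Define

$$A_0=B+K\Pi,\qquad Q(x)=x^TA_0x .$$

  Then $A_0\xi^\mu=y^\mu$ and $Q(\xi^\mu)=0$.

- *Behavior near a pattern.* Write $x=a\xi^\mu+w$, where $w=\sum_{\nu\ne\mu}z_\nu\xi^\nu+\Pi x$. Let $x'$ be the restriction of $x$ to the complement of $\sigma_\mu$. Independence of the columns of $U_\mu$ gives $|w|=O(|\Pi x|+|x'|)$. Therefore

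$$Q(x)=2a\,y^\mu\!\cdot x+Q(w)\ge2a\,y^\mu\!\cdot x+(K-C)|\Pi x|^2-C|x'|^2.$$

  For large $K$, it follows that $(A_0)_{\sigma_\mu}$ is positive semidefinite, with kernel spanned by $\xi^\mu$. It also follows that $Q\ge0$ on the nonnegative vectors in a fixed neighborhood of $\hat u^\mu=u^\mu/\sum_iu_i^\mu$. No proper superset of $\sigma_\mu$ has a semidefinite submatrix, since $Q(\xi^\mu)=0$ while $A_0\xi^\mu$ is positive outside $\sigma_\mu$.

- *Global behavior.* We claim that two statements hold for large $K$. First, $Q\ge0$ on the nonnegative orthant. Second, if $x\ge0$, $A_0x\ge0$, and $A_0$ is positive semidefinite on the support of $x$, then $x$ is a multiple of some $\xi^\mu$.

  Suppose that one of them fails along a sequence $K\to\infty$. If it is the first, let $x$ minimize $Q$ on the unit simplex. If it is the second, let $x$ be a counterexample scaled to that simplex. In both cases the entries of $A_0x$ are bounded below, and $Q\ge0$ on the zero-sum vectors supported within the support of $x$.

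  The entries of $K\Pi x$ are then bounded below. This vector is orthogonal to $\sum_\mu\xi^\mu$, which has a strictly positive limit, so it is bounded. Along a subsequence, therefore, $x\to\sum_\mu a_\mu\hat u^\mu$, and (a) implies $a_\mu\ge0$. If $a_\mu$ and $a_\nu$ were both positive, then $\hat u^\mu-\hat u^\nu$ would eventually be one of the zero-sum vectors just described. But $Q$ is eventually negative on it, because $(u^\mu)^TA_0u^\nu\to1-\delta_{\mu\nu}$. So $x\to\hat u^\mu$ for a single $\mu$, and the local estimate proves the first statement.

  For the second, let $j\notin\sigma_\mu$. We have $Q(u^\mu)=O(K^{-3})$ and $(A_0)_{jj}=O(K)$, whereas $(A_0u^\mu)_j$ has a positive limit. So $Q$ is indefinite on the span of $u^\mu$ and the $j$th coordinate vector. Since the support of $x$ contains that of $u^\mu$, it must lie in $\sigma_\mu$. Then $\xi^\mu\cdot A_0x=y^\mu\cdot x=0$, which forces $A_0x=0$ on $\sigma_\mu$. Hence $x$ is a multiple of $\xi^\mu$, as claimed.

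- *The network.* Fix such a $K$ and put $A=A_0+\eta I$, with $\eta>0$ small. This matrix is copositive and has the same positive semidefinite principal submatrices as $A_0$. In particular, the patterns are parents.

  A steady state $x$ for a nonzero input $b\ge0$ is nonzero and satisfies $Ax\ge b\ge0$. Suppose that, for arbitrarily small $\eta$, such a state has a given permitted active set $S$. After normalization, these states have a limit point, which by the claim is a multiple of some $\xi^\mu$. Then $S\supseteq\sigma_\mu$, and so $S=\sigma_\mu$. There are finitely many sets $S$, so one small $\eta$ works for all inputs. This also applies to the global minimizers of the Lyapunov function. They are finite in number because each $A_{\sigma_\mu}$ is positive definite, and hence they are stable.

  Finally, for $b=\xi^\mu$ the trajectory from rest is $x(t)=\eta^{-1}(1-e^{-\eta t})\xi^\mu$. At its limit, $A_{\sigma_\mu}$ is positive definite and all other neurons are strictly below threshold. The limit is therefore exponentially stable, and convergence to a state with the same active set persists for nearby inputs. ∎

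**Proof of theorem 2.** Whp every neuron lies in a pattern, since $n(1-p)^m\le1/n$.

- *Sparse patterns.* Fix an integer $g>2/(1-\alpha)$ and take $c=1/(2g)$. For each $\mu$ in turn, choose $g$ unused neurons uniformly from $\sigma_\mu$. At least $n/2$ neurons are always unused, so whp this succeeds and all patterns have size at most $2s$. Given the earlier patterns and choices, a successful choice is a uniform $g$-subset of the unused neurons. It lies in a given other pattern with probability at most $(4p)^g$, and $m^2(4p)^g\to0$.

  Assign each leftover neuron to a pattern containing it. We obtain a partition into groups $G_\mu\subseteq\sigma_\mu$, none contained in another pattern. Their indicator vectors satisfy (a). They satisfy (b) because its hypothesis forces every $z_\nu\ge0$.

- *Dense patterns.* Take $c\le1/4$. Whp we can greedily choose distinct neurons $i_\mu\in\sigma_\mu$ from the first half of the network. Let $u^\mu$ be the indicator of $\sigma_\mu\setminus\{i_\nu:\nu\ne\mu\}$. Then (a) holds.

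  Whp, for each $\mu$, the second half has $N\ge(1-p)n/4$ neurons outside $\sigma_\mu$. Their rows in $U_\mu$ are independent Bernoulli vectors $\omega$. If $z\ne0$ and $\sum z_\nu\le0$, then $\omega\cdot z\le(\omega-p\mathbf 1)\cdot z$. The right side has mean zero and kurtosis bounded in terms of $p$. By Hölder's inequality, it is negative with probability greater than some $q=q(p)>0$.

  By the $\varepsilon$-net theorem (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989), $N\ge\max(m,8/q)$ independent samples in $\mathbb R^{m-1}$ meet every half-space of probability greater than $q$, except with probability at most $2(2eN/m)^m2^{-qN/2}$. For small $c$ this is exponentially small in $n$. Hence (b) holds whp for all $\mu$. ∎

## 5 An Example: On and Off Feature Detectors

Describe an object by $n/2$ binary features. Give each feature one neuron for its presence and one for its absence, in the spirit of the proposal of Hahnloser et al. (2003). Distinct objects then give patterns that never contain one another, so closure under subsets is no obstacle to making them parents.

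Now draw the objects uniformly at random. The presence neurons alone carry dense random patterns with $p=1/2$. By corollary 1, whp no symmetric network on these neurons stores $m_0$ objects, however many features there are. Any network that permits the objects also permits a conjunction of features found in none of them.

The dense case of the proof of theorem 2 also applies to this code. Choose the $i_\mu$ and the independent rows among the presence neurons. The absence neurons only add rows to $U_\mu$, which preserves (b), and whp they are covered once $m\ge4\log n$. Thus, for $4\log n\le m\le cn$, whp some network represents one complete object in every stable response to a nonzero excitatory input. That network has spurious permitted sets, and each of them needs a negative input.

## 6 Discussion

The two terms of $m_*$ cross at $s=\sqrt n$. For smaller patterns, the limit is reached when a typical neuron of a pattern belongs to a pair that another pattern also contains. For larger patterns, the limit is $n/s$, which is also the number of patterns that can be made disjoint at small cost. In that range, no choice of symmetric weights improves the order of the capacity.

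For $\alpha>1/3$ and for dense patterns, there is a wide range of loads at which spurious permitted sets are unavoidable and yet can all be hidden from excitatory inputs. The permitted sets of a network can therefore give a misleading picture of its quality as a memory.

Several questions remain open. Statement 1 of theorem 1 drops a vanishing fraction of the incidences, so for lossless storage of sparse patterns we have proved only the upper bound. We have not computed the least $m_0$. Theorem 2 is a lower bound, and we do not know whether a superlinear number of random patterns can be treated in the same way. It also gives no estimate of how much a cue may be corrupted. Finally, both constructions use finely tuned weights, and the second uses self-couplings and weights of both signs. The impossibility results apply to every symmetric network.

## Appendix: Counting in the Random Incidence Graph

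We prove lemma 1. Let $G$ be the set of incidences. The hypotheses imply that $s$, $d$, and $mnp^3$ tend to infinity, and that $m\le n^3$ for large $n$.

Let $F$ be the incidence graph of a square or a Pasch configuration, with $v$ neurons, $e$ patterns, and $k$ edges. The expected number of injective placements of $F$ in $G$ is asymptotic to $E_F=n^vm^ep^k$. For a connected subgraph with parameters $v',e'$, and $k'\ge1$, put $z=k'-v'-e'+1$. Then, for any $r>0$,

$$n^{v'}m^{e'}r^{k'}=nmr\,(nmr^3)^z(nr)^{v'-1-z}(mr)^{e'-1-z}.\tag{A.1}$$

All three exponents are nonnegative. This is clear for the square. The Pasch graph is $K_4$ with every edge subdivided by a neuron. For its subgraphs, $z\ge1$ implies $e'\ge3$, $z\le e'-1$, and $v'\ge e'-1+z$. In particular, a connected subgraph of the Pasch graph with $v'\ge2$ has $v'-1-z\ge1$.

We use the container theorem of Balogh, Morris, and Samotij (2015, theorem 2.2); see also Saxton and Thomason (2015).

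**Lemma 6.** *For every integer $k\ge1$ and all $c_0,\varepsilon_0>0$ there is $C$ with the following property. Let $\mathcal H$ be a $k$-uniform hypergraph on $\Omega$, with multiple edges allowed. Let $\mathcal F$ be an increasing family of subsets of $\Omega$, each having at least $\varepsilon_0|\Omega|$ elements and spanning at least $\varepsilon_0|\mathcal H|$ edges. Let $r\in(0,1)$, and suppose that for $1\le\ell\le k$ every $\ell$-set lies in at most $c_0r^{\ell-1}|\mathcal H|/|\Omega|$ edges. Then each set $I$ that spans no edge satisfies $T\subseteq I\subseteq T\cup D(T)$, where $|T|\le Cr|\Omega|$ and $D(T)\notin\mathcal F$ depends only on $T$.*

Fix a finite set $\Lambda$ of labels and a nonempty list of labelings of the edges of $F$. A *copy* is an injective placement of $F$ with one of these labelings, viewed as a $k$-subset of $\Omega=[n]\times[m]\times\Lambda$. A *box* is a set $N\times M\times\{\lambda\}\subseteq\Omega$. The following is an unbalanced bipartite analog of known counting results for random graphs (Conlon, Gowers, Samotij, & Schacht, 2014).

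**Lemma 7.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that whp the following holds. If $I\subseteq G\times\Lambda$ contains fewer than $cE_F$ copies, then some $D\subseteq\Omega$ contains at most $\varepsilon n^vm^e$ copies and satisfies*

$$|I\cap P|\le p|D\cap P|+\varepsilon ms\quad\text{for every box }P.\tag{A.2}$$

**Proof.** Put $r=\eta p$, where $\eta$ is a small constant. Independently of $G$, form $\mathcal H$ by keeping each copy in $\Omega$ with probability $nmr^{1-k}/(n^vm^e)$. This is at most one by (A.1). Whp $|\mathcal H|$ has order $nmr^{1-k}$.

By (A.1), applied to each component, an $\ell$-set lies in $O(r^{\ell-k})$ edges in expectation. For $\ell<k$ this bound exceeds a positive power of $n$, so Chernoff's inequality makes it valid for all $\ell$-sets whp. For $\ell=k$ it holds deterministically.

Let $\mathcal F$ consist of the sets with more than $\varepsilon n^vm^e$ copies. Each contains a fixed fraction of $\Omega$, since every element lies in $O(n^{v-1}m^{e-1})$ copies. Whp each also spans a fixed fraction of $\mathcal H$, by Chernoff's inequality and a union bound over $2^{|\Omega|}$ sets. Lemma 6 thus applies, with $C$ independent of $\eta$.

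Fix $T$ and a box $P$, and let $\bar T$ be the projection of $T$ to $[n]\times[m]$. Consider the event that $\bar T\subseteq G$ and that $(G\setminus\bar T)\times\Lambda$ meets $D(T)\cap P$ in more than $p|D(T)\cap P|+\varepsilon ms/3$ elements. Its probability is at most $p^{|\bar T|}\exp(-\varepsilon^2ms/27)$. There are $\exp(o(ms))$ boxes, and

$$\sum_Tp^{|\bar T|}\le\sum_{t\le C|\Lambda|\eta ms}\binom{nm}{t}(2^{|\Lambda|}p)^t\le\exp\big(O(\eta\log(1/\eta))\,ms\big).$$

Choose $\eta$ so small that whp none of these events occurs, and that $|T|\le\varepsilon ms/3$ always.

Now condition on $G$, which whp has at most $2ms$ elements. A set $I$ with fewer than $cE_F$ copies spans at most $c\eta^{1-k}ms$ edges of $\mathcal H$ in expectation. It spans more than $\varepsilon ms/3$ edges with probability at most $(9c\eta^{1-k}/\varepsilon)^{\varepsilon ms/3}$. For small $c$, this survives a union bound over all subsets of $G\times\Lambda$.

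So whp every such $I$ spans no edge after at most $\varepsilon ms/3$ of its elements are removed. The set $D(T)$ belonging to the remainder satisfies (A.2). ∎

**Proof of lemma 1.** Statement 1 follows from Chernoff's inequality and a union bound, since $n+m=o(ms)$. Statement 2 follows from Markov's inequality.

We use (A.2) as follows. For a given label, at most $2\varepsilon m/\gamma$ patterns have degree at least $\gamma s$ in $I$ but less than $\gamma n/2$ in $D$. To see this, apply (A.2) to the box formed by these patterns and all neurons. The analogous bound holds for neurons, with degrees counted into any fixed set of patterns.

- *Statement 3.* Use one label for the sets $Y_\mu$ and one for each of the $J$ classes. If there are too few squares, take $D$ from lemma 7, with $\varepsilon$ small. Call $\mu\in M$ good if its $Y$-neighborhood in $D$ has size at least $\gamma n/2$. At least $\gamma'n/2$ neurons have, in each class label, at least $\gamma'm/4$ good neighbors in $D$.

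  Among any $J$ sets of size at least $\gamma n/2$, two share at least $n/J^2$ neurons. Average this fact over all choices of one good neighbor per class. It shows that $D$ contains at least $(\gamma'^3/(32J^2)-o(1))n^2m^2$ copies, a contradiction for small $\varepsilon$. The argument is symmetric in neurons and patterns.

- *Statement 4.* Use the labels $X,Y,Z$. If there are fewer than $cE_F$ copies, take $D$ from lemma 7. At least $\gamma m/2$ patterns have all three of their neighborhoods in $D$ of size at least $\gamma n/2$.

  Choose four patterns independently and uniformly. Let $a_X,a_Y,a_Z$ be the densities of their common neighborhoods in the three labels. By Jensen's inequality, $\mathbb E[a_Xa_Ya_Z]\ge(\gamma/2)^{16}$. The density of copies in $D$ is at least $\mathbb E[(a_Xa_Ya_Z)^2]-o(1)\ge(\gamma/2)^{32}-o(1)$, again a contradiction for small $\varepsilon$. So there are at least $cE_F$ configurations of the required form.

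  The expected number of configurations in $G$ that are not clean is $O(p+mp^3)E_F=o(E_F)$.

  To handle the marks, let $N_{\mu ij}$ count the configurations that use the pair $i,j$ in pattern $\mu$. Two of them intersect in a subgraph containing the path $i,\mu,j$. By (A.1) and the remark after it, any such subgraph has $n^{v'}m^{e'}p^{k'}\ge ms^2$. Summing over the finitely many types of intersection gives

$$\mathbb E\sum N_{\mu ij}^2=O\big(E_F^2/(ms^2)\big).$$

  For large $K_0$, the sum is at most $K_0E_F^2/(ms^2)$ with probability at least $1-\delta/2$. By the Cauchy–Schwarz inequality, any $\rho ms^2$ marked pairs are then used by at most $\sqrt{K_0\rho}\,E_F$ configurations. For small $\rho$, a clean configuration with no marked pair remains. ∎
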